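\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\av}[1]{\langle #1\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A square-root law for insurance without downward drift in promised utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ogaku (2026) insures hidden i.i.d.\ income in an overlapping-generations economy with a mechanism whose promised utility is a martingale. We determine how much insurance this approach can deliver. Income takes finitely many values, utility is smooth and strictly concave, the survival probability is $\alpha$, and the discount factor is $r$. We consider all deterministic, incentive-compatible mechanisms that treat cohorts alike, never run a deficit, and never let promises fall in conditional expectation. For $\alpha r$ bounded away from zero, the best attainable share of the gains from full insurance lies between $1/(1+b_2K)$ and $1/(1+b_1K)$, where $K=(1-\alpha r)^2/(\alpha r^2(1-\alpha))$ and $b_1,b_2>0$ do not depend on $(\alpha,r)$. As lives lengthen, welfare therefore tends to the first best if $1-r\ll\sqrt{1-\alpha}$ and to autarky if $1-r\gg\sqrt{1-\alpha}$. We find the exact constants in both regimes and, for utility unbounded below, the limit in the critical regime. For small risks the optimal share tends to exactly $1/(1+K)$.
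\end{abstract}

\section{Introduction}

An individual whose income is hidden will give up part of a high income only in return for better treatment later. In the efficient contracts of Green (1987), Thomas and Worrall (1990) and Atkeson and Lucas (1992), such rewards make promised utilities spread out, and under standard preferences almost everyone is eventually immiserated.

Ogaku (2026), building on Marcet and Marimon (1992), responds by removing the downward drift. In that mechanism, current consumption is fully insured and promised utility is a martingale. Individuals survive with probability $\alpha$ and have discount factor $r$, and the young finance the rising cost of the old. A second-order approximation gives a sufficient condition under which the budget balances in every period and all cohorts gain over autarky. That condition (Corollary 1 there) contains the number
\begin{equation}\label{eq:K}
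K=\frac{(1-\alpha r)^2}{\alpha r^2(1-\alpha)}.
\end{equation}

This paper shows that $K$ limits every mechanism without downward drift. We keep i.i.d.\ income, deterministic transfers, a common contract for all cohorts, and the period-by-period budget. We allow partial insurance, arbitrary dependence on history, and upward drift. Let $G\in[0,1]$ be the largest share of the welfare gap between autarky and full insurance that such mechanisms can close. There are three main results.

(i) When $\alpha r$ is bounded away from zero, $(1-G)/G$ is of exact order $K$, with explicit limiting constants as $K\to0$ and as $K\to\infty$ (Theorem \ref{thm:main}). In particular, for any fixed $r<1$, the gains from insurance vanish as lives become long.

(ii) As the income risk shrinks, $G\to1/(1+K)$, whatever the utility function and the shape of the risk. Full within-period insurance achieves at most $1-K$ in this limit, which is worse than autarky when $K>1$ (Theorem \ref{thm:small}).

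(iii) If utility is unbounded below, $\alpha\to1$ and $K\to k\in(0,\infty)$, then optimal welfare converges to a limit determined by an ordinary differential equation (Theorem \ref{thm:critical}).

The reason is as follows. Insuring a unit of risk requires the promise to move by an amount of order $1-\alpha r$. Without drift these moves accumulate over a lifetime of order $1/(1-\alpha)$, and the population variance of promises is of order $K$. Concave utility makes this variance costly. The main step in the proofs is to show that history dependence, rare large jumps and upward drift cannot avoid the cost. Lemma \ref{lem:disp} does so by reducing the dynamic problem to a static inequality.

We know of no earlier bound for this class of mechanisms. Ogaku (2026) analyzes one member of it. The efficiency proof there values a promise at its full-information cost, and so leaves out the cost of dispersion studied here. Other remedies for immiseration restrict or reweight the \emph{level} of promises. Atkeson and Lucas (1995) impose a floor, while Phelan (2006) and Farhi and Werning (2007) give weight to future generations and obtain mobility and mean reversion. We borrow the idea of mean reversion to show that our bounds fail if only the cohort \emph{average} of promises is required not to fall (Proposition \ref{prop:revert}).

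Several ingredients are familiar. The gain from linking transfers across periods goes back to Townsend (1982). Losses caused by the variability of promises underlie the convergence rates of Balseiro, Gurkan and Sun (2019) and the differential equation of Sannikov (2008). Loch-Temzelides (2026) bounds the distance to autarky and to the first best in terms of the persistence of taste shocks. None of these papers restricts the drift of promises or sets impatience against mortality.

Section \ref{sec:model} describes the economy. Section \ref{sec:bounds} states the bounds, and Section \ref{sec:num} evaluates them. Section \ref{sec:dp} treats the critical regime, and Section \ref{sec:conc} concludes. Proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{Environment}

A unit mass of individuals is born at date $0$. Each survives a period with probability $\alpha\in(0,1)$, and a mass $1-\alpha$ is born at every later date. With discount factor $r\in(0,1)$, put
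\[
\beta=\alpha r,\qquad \kappa=\frac{1-\beta}{\beta},\qquad\text{so that}\qquad K=\frac{\alpha\kappa^2}{1-\alpha}\ge\kappa .
\]
Income $e_n$ at age $n\ge0$ is i.i.d.\ on $e^1<\dots<e^M$, $M\ge2$, with probabilities $p_i>0$ and mean $\bar e$. Let $p=\min_ip_i$. We treat vectors in $\R^M$, including $e=(e^1,\dots,e^M)$, as random variables under these probabilities. The following assumption is maintained throughout.

\begin{assumption}\label{ass}
The consumption set $X$ is an interval, unbounded above, with $e^1$ in its interior. Utility $u:X\to\R$ is continuous, and in the interior it is $C^2$ with $u'>0>u''$. If $X$ has a finite left endpoint outside $X$, then $u\to-\infty$ there. If $X=\R$, then $u$ is bounded above.
\end{assumption}

This covers CARA, CRRA and shifted CRRA utility. We set $u=-\infty$ outside $X$ and write $A=-u''(\bar e)/u'(\bar e)$.

\subsection{Two benchmarks}

A \emph{schedule} is a vector $t\in\R^M$ of transfers with $e+t\in X^M$. It costs $\E t$ and yields $v(t)=\E u(e+t)$. Autarky is $t=0$ and yields $w_A=\E u(e)$. Full insurance is $t^F=\bar e-e$ and yields $w_F=u(\bar e)$.

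Let $C(w)$ be the cost of yielding $w$ without insurance, and $\psi(w)$ the cost with full insurance:
\[
\E u\bigl(e+C(w)\bigr)=w,\qquad \psi(w)=u^{-1}(w)-\bar e .
\]
Both functions have positive first and second derivatives in the interior of their domains, and $C(w_A)=\psi(w_F)=0$. Jensen's inequality gives $\E t\ge\psi(v(t))$, with equality only if $e+t$ is constant.

\subsection{Private information and admissible mechanisms}

A mechanism is a sequence of transfer functions $\tau_n(e_0,\dots,e_n)$ of reported incomes, the same for every cohort. We require $c_n=e_n+\tau_n\in X$ and $\sum_n\beta^n\E|u(c_n)|<\infty$. Let $\E_n$ condition on $e_0,\dots,e_{n-1}$. Write $t^n$ for the schedule offered at age $n$ and $v_n=v(t^n)$. Promised utility is
\[
w_n=(1-\beta)\sum_{j\ge0}\beta^j\,\E_nv_{n+j}=(1-\beta)v_n+\beta\,\E_nw_{n+1}.
\]
For a process $Y_n$, the population averages at date $N$ and in the long run are
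\[
\av{Y}_N=(1-\alpha)\sum_{n<N}\alpha^n\E Y_n+\alpha^N\E Y_N,\qquad
\av{Y}=(1-\alpha)\sum_{n\ge0}\alpha^n\E Y_n .
\]

\begin{definition}\label{def}
A mechanism is \emph{admissible} if it has the following properties.
\begin{itemize}
\item[(a)] \emph{Incentive compatibility.} After every history, the schedule $t$ and the vector $w'$ of next-period promises satisfy
\begin{equation}\label{eq:IC}
\kappa u(e^i+t_i)+w_i'\ge\kappa u(e^i+t_j)+w_j'\qquad\text{for all }i,j .
\end{equation}
\item[(b)] \emph{Sustainability.} $\av{\tau}_N\le0$ for all $N\ge0$.
\item[(c)] \emph{No downward drift.} $\E_nw_{n+1}\ge w_n$ after every history.
\end{itemize}
Let $W$ be the supremum of $w_0$ over admissible mechanisms, and let $G=(W-w_A)/(w_F-w_A)$.
\end{definition}

Conditions (a) and (b) are those of Ogaku (2026), whose budget balance $g_N$ equals $-\av{\tau}_N$. When its feasibility correction is inactive, the mechanism of that paper is
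\[
c_n=u^{-1}(w_n),\qquad w_{n+1}=w_n+\kappa u'(c_n)(e_n-\bar e),
\]
and (c) holds with equality. Autarky is admissible, so $G\ge0$. All mechanisms constructed below have bounded transfers and promises, so for them \eqref{eq:IC} also excludes multi-period deviations.

\section{Limits to risk shifting}\label{sec:bounds}

\subsection{Individual level: the spread of promises}

Let $\T$ be the set of schedules with $t_1\ge\dots\ge t_M$. For $t\in\T$, define $z(t)\in\R^M$ and $s(t)\ge0$ by
\[
\E z=0,\qquad z_{i+1}-z_i=u(e^{i+1}+t_i)-u(e^{i+1}+t_{i+1}),\qquad s(t)=\sd z(t).
\]
Then $s(t)=0$ exactly when $t$ is constant, and $\max_i|z_i|\le s(t)/\sqrt p$. The first lemma restates the usual analysis of adjacent incentive constraints, as in Thomas and Worrall (1990).

\begin{lemma}\label{lem:IC}
If $(t,w')$ satisfies \eqref{eq:IC}, then $t\in\T$ and $\sd w'\ge\kappa s(t)$. Conversely, $(t,\,y+\kappa z(t))$ satisfies \eqref{eq:IC} for all $t\in\T$ and $y\in\R$.
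\end{lemma}
\noindent\emph{Proof in Appendix \ref{app:lemmas}.}

\subsection{Planner's budget: the cost of dispersion}

A \emph{test function} is a nondecreasing, convex, Lipschitz function $f:\R\to\R$ that is $C^1$ and piecewise $C^2$. Given $f$ and $\eta>0$, put
\[
m(y)=\inf_{|x-y|\le2\eta}f''(x),\qquad h=\frac{p\eta^2\beta^2}{1-\beta},\qquad D(t)=f(v(t))-\E t .
\]

\begin{lemma}[dispersion inequality]\label{lem:disp}
Every admissible mechanism satisfies $\av{\tau}\le0$ and $w_0\le\av{v}\le w_F$. Moreover, for every test function and every $\eta>0$,
\begin{equation}\label{eq:master}
f(w_0)\le\av{\Phi(t^n)},\qquad\text{where}\quad
\Phi(t)=D(t)-\frac K2\,m(v(t))\min\{s(t)^2,h\}.
\end{equation}
\end{lemma}
\noindent\emph{Proof in Appendix \ref{app:lemmas}.}

\medskip
In particular $f(W)\le\sup_{\T}\Phi$, which is a finite-dimensional problem. To state its consequences, let $\mu=\E u'(e)$ and $\nu=-\E u''(e)$. For a nonincreasing vector $t$, let $\sigma(t)$ be the standard deviation of a vector with increments $u'(e^{i+1})(t_i-t_{i+1})$. This is the linearization of $s$ at autarky. Define
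\begin{equation}\label{eq:a}
a=\max\{\Cov(u'(e),t):\ t\in\R^M\text{ nonincreasing},\ \E t=0,\ \sigma(t)=1\}.
\end{equation}
The constraint set is compact, and $a>0$ because $u'(e)$ is strictly decreasing. For $M=2$ we have $a=\sqrt{p_1p_2}\,\bigl(u'(e^1)/u'(e^2)-1\bigr)$.

\begin{theorem}\label{thm:main}
Fix $u$, the income distribution and $\beta_0\in(0,1)$. The following hold uniformly over all $(\alpha,r)$ with $\alpha r\ge\beta_0$.
\begin{itemize}
\item[\normalfont(i)] There are constants $0<b_1\le b_2$ such that
\[
\frac1{1+b_2K}\le G\le\frac1{1+b_1K}.
\]
\item[\normalfont(ii)] As $K\to\infty$, \quad $K(W-w_A)\to\dfrac{a^2\mu^2}{2\nu}$.
\item[\normalfont(iii)] As $K\to0$, \quad $\dfrac{w_F-W}{K}\to\dfrac{A\,s(t^F)^2}{2u'(\bar e)}$.
\end{itemize}
The same statements hold if promised utility is required to be a bounded martingale.
\end{theorem}
\noindent\emph{Proof in Appendix \ref{app:main}.}

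\medskip
Since $1-\beta=(1-\alpha)+\alpha(1-r)$, on this range $K$ is within constant factors of $(1-\alpha)+(1-r)^2/(1-\alpha)$. Part (i) therefore gives the square-root law.

\begin{corollary}
Let $\alpha\to1$ with $r$ bounded away from zero. Then $G\to1$ if and only if $(1-r)/\sqrt{1-\alpha}\to0$, and $G\to0$ if and only if $(1-r)/\sqrt{1-\alpha}\to\infty$. For fixed $r$, $G$ is of exact order $1-\alpha$.
\end{corollary}

Thus insurance can vanish even as $\beta\to1$, the limit in which the unrestricted contract of Thomas and Worrall (1990) approaches the first best. An example is $1-r=(1-\alpha)^{1/3}$.

For small risks, the constants no longer depend on the primitives.

\begin{theorem}\label{thm:small}
Fix $u$, $\alpha$, $r$, the probabilities, and an interior mean $\bar e$. Let $e=\bar e+\varepsilon\xi$, where $\xi^1<\dots<\xi^M$, $\E\xi=0$ and $\Var\xi=1$. Then
\[
\lim_{\varepsilon\downarrow0}G=\frac1{1+K}.
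\]
If $c_n$ is also required not to depend on $e_n$, the limit superior of the best share is at most $1-K$.
\end{theorem}
\noindent\emph{Proof in Appendix \ref{app:small}.}

\medskip
A simple mechanism attains the limit. It insures the fraction $1/(1+K)$ of each shock, moves the promise by $\kappa z(t)$, and stops insuring if the promise leaves a fixed interval.

The next result shows that the conditional form of (c) cannot be replaced by an unconditional one.

\begin{proposition}\label{prop:revert}
Replace {\normalfont(c)} by the requirement that promises be bounded and that $\E w_n=w_0$ for all $n$. Let $\widetilde G$ be the best share. For fixed $r$, $\inf_{\alpha\ge1/2}\widetilde G>0$. In the setting of Theorem \ref{thm:small}, $\liminf_{\varepsilon\downarrow0}\widetilde G\ge\alpha r^2>1/(1+K)$.
\end{proposition}
\noindent\emph{Proof in Appendix \ref{app:small}.}

\section{Numerical examples}\label{sec:num}

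The table evaluates the small-risk shares at $r=0.93$. The column $\alpha=0.93$ uses the parameters of Ogaku (2026).

\begin{center}
\small
\begin{tabular}{lrrrrr}
\hline
$\alpha$ & 0.80 & 0.93 & 0.98 & 0.995 & 0.999\\
\hline
$K$ & 0.474 & 0.324 & 0.463 & 1.295 & 5.823\\
Full within-period insurance: at most $1-K$ & 0.526 & 0.676 & 0.537 & $-0.295$ & $-4.823$\\
Best admissible: $1/(1+K)$ & 0.679 & 0.755 & 0.683 & 0.436 & 0.147\\
Mean reversion allowed: at least $\alpha r^2$ & 0.692 & 0.804 & 0.848 & 0.861 & 0.864\\
\hline
\end{tabular}
\end{center}

Longer lives help only up to a point. Differentiating \eqref{eq:K} shows that $K$ is smallest at $\alpha=1/(2-r)$, where it equals $4(1-r)/r^2$. Hence no survival probability gives a small-risk share above $r^2/(2-r)^2$. For $r=0.93$ the best value is $\alpha\approx0.935$, very close to the calibration above.

Large risks can have quite different constants. Take $u(c)=-(c+1)^{-2}/2$ on $(-1,\infty)$, with incomes $0$ and $1$ equally likely. Theorem \ref{thm:main} then gives limits of about $13.5$ for $KG$ as $K\to\infty$, and about $0.189$ for $(1-G)/K$ as $K\to0$.

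\section{Dynamic programming in the critical regime}\label{sec:dp}

Suppose that $u$ is unbounded below. Then $C$ and $\psi$ are both defined on $u(X)=(-\infty,\sup u)$. For $w\in u(X)$ and $q\ge0$, let
\[
H(w,q)=\min\Bigl\{\E t+\frac q2\,s(t)^2:\ t\in\T,\ v(t)=w\Bigr\}.
\]
This is the least cost of current utility $w$ when the variance needed for incentives has price $q/2$.

\begin{theorem}\label{thm:critical}
Let $u$ be unbounded below and $k\in(0,\infty)$. The equation
\begin{equation}\label{eq:ode}
J(w)=H\bigl(w,kJ''(w)\bigr)
\end{equation}
has a convex $C^2$ solution on $u(X)$. Every such solution has exactly one zero, and the zero $\Gamma(k)$ is the same for all of them. If $\alpha\to1$ and $K\to k$, then $W\to\Gamma(k)$. The limit is unchanged if promised utility is required to be a bounded martingale.
\end{theorem}
\noindent\emph{Proof in Appendix \ref{app:critical}.}

\medskip
For $u(c)=-\exp(-Ac)$ on $\R$, the equation can be solved directly. Here $C''(w)=1/(Aw^2)$, and adding a constant to $t$ changes neither $C(v(t))-\E t$ nor $s(t)/v(t)$. So $J=C-\pi_k$ is a solution, where
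\[
\pi_k=\max_{t\in\T}\Bigl\{C(v(t))-\E t-\frac{k\,s(t)^2}{2A\,v(t)^2}\Bigr\}.
\]
In the limit, the best admissible mechanism is worth a sure addition of $\pi_k$ to income in every period.

\section{Conclusion}\label{sec:conc}

With i.i.d.\ hidden income and a common deterministic contract, the price of ruling out downward drift is governed by $K$. When $K$ is small, risk shifting loses little. When $K$ is large, no redesign of it gains much over autarky, although mean-reverting promises still do. We have not treated lotteries, persistent income, or contracts that differ across cohorts.

\begin{appendices}

\section{Proofs of Lemmas \ref{lem:IC} and \ref{lem:disp}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:IC}]
Suppose $i<j$ and $t_i<t_j$. Each of the two types can then afford the other's report, and adding their constraints contradicts strict concavity. So $t\in\T$. The constraint of type $i+1$ against report $i$ gives $w'_{i+1}-w'_i\ge\kappa(z_{i+1}-z_i)\ge0$. The bound on $\sd w'$ follows from the identity
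\begin{equation}\label{eq:var}
\Var y=\sum_{i<j}p_ip_j(y_j-y_i)^2 .
\end{equation}

Conversely, let $w'=y+\kappa z(t)$. The reports that type $i$ can afford form an initial segment containing $i$. Within it, the gain from reporting $j+1$ instead of $j$ is $\kappa$ times
\[
[u(e^{j+1}+t_j)-u(e^{j+1}+t_{j+1})]-[u(e^i+t_j)-u(e^i+t_{j+1})].
\]
By concavity this is nonnegative for $j<i$ and nonpositive for $j\ge i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disp}]
\emph{Step 1: integrability.} We claim that $\sup_n\E\tau_n^-<\infty$. This is clear if $X$ is bounded below. Otherwise $u\le S<\infty$, and by (c),
\[
(1-\beta)\E v_n=\E w_n-\beta\E w_{n+1}\ge w_0-\beta S .
\]
So $\E|u(c_n)|$ is bounded, and the claim follows from $c\ge\bar e+(u(c)-w_F)/u'(\bar e)$.

Sustainability now gives $(1-\alpha)\sum_{n<N}\alpha^n\E\tau_n\le\alpha^N\E\tau_N^-\to0$. Hence $\av{|\tau|}<\infty$ and $\av{\tau}\le0$. Since $v(t)\le w_F+u'(\bar e)\E t$, we obtain $\av{v^+}<\infty$ and $\av{v}\le w_F$. Because $\beta\le\alpha$,
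\begin{equation}\label{eq:tail}
\alpha^N\E w_N^+\le\sum_{n\ge N}\alpha^n\E v_n^+\to0 .
\end{equation}

\emph{Step 2: one period.} Fix a history with promise $w$, schedule $t$ and next promises $w'$. Write $v=v(t)$, $s=s(t)$, $m=m(v)$ and $d=\E w'-v$. Then $w=v+\beta d$, and (c) says that $d\ge0$. Decompose
\[
R:=(1-\alpha)f(v)+\alpha\E f(w')-f(w)=R_1+R_2+R_3,
\]
where
\begin{align*}
R_1&=\alpha[\E f(w')-f(v+d)],\\
R_2&=(1-\alpha)f(v)+\alpha f(v+d)-f(v+\alpha d),\\
R_3&=f(v+\alpha d)-f(v+\beta d).
\end{align*}
Convexity gives $R_1,R_2\ge0$, and monotonicity gives $R_3\ge0$.

Suppose $d\le\eta$. Let $\zeta=w'-\E w'$, and let $\theta$ be the largest number in $[0,1]$ with $\theta\max_i|\zeta_i|\le\eta$. Since $f$ is convex and $\E\zeta=0$,
\[
\E f(w')\ge\E f(v+d+\theta\zeta)\ge f(v+d)+\tfrac m2\Var(\theta\zeta).
\]
If $\theta=1$, the variance is at least $\kappa^2s^2$ by Lemma \ref{lem:IC}. If $\theta<1$, it is at least $p\eta^2$. So $R_1\ge\frac{\alpha m}2\min\{\kappa^2s^2,p\eta^2\}$.

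Suppose $d>\eta$. The derivative of $R_2$ in $d$ is $\alpha[f'(v+d)-f'(v+\alpha d)]\ge0$. Evaluating $R_2$ at $d=\eta$ therefore gives $R_2\ge\frac m2\alpha(1-\alpha)\eta^2$. Also $f'(v)\ge f'(v-2\eta)+2m\eta\ge2m\eta$, so $R_3\ge2m(\alpha-\beta)\eta^2$. Hence $R_2+R_3\ge\frac{\alpha m}2(1-\beta)\eta^2$.

In both cases,
\begin{equation}\label{eq:R}
R\ge\frac{\alpha m}2\min\{\kappa^2s^2,(1-\beta)p\eta^2\}=(1-\alpha)\frac K2\,m\min\{s^2,h\}.
\end{equation}

\emph{Step 3: summation.} Let $R^n$ be the value of $R$ at age $n$. Telescoping gives
\[
f(w_0)+\sum_{n<N}\alpha^n\E R^n=(1-\alpha)\sum_{n<N}\alpha^n\E f(v_n)+\alpha^N\E f(w_N).
\]
Now $f(y)$ is at most a constant times $1+y^+$. By Step 1, $\av{f(v)^+}<\infty$ and the last term has nonpositive limit superior. Thus $\av{f(v)}$ is finite and at least $f(w_0)+\av{R}/(1-\alpha)$. Together with \eqref{eq:R} and $\av{\tau}\le0$, this proves \eqref{eq:master}. Taking $f(y)=y$ gives $\av{v}\ge w_0$.
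\end{proof}

\section{Test functions and two constructions}\label{app:tools}

If $1/\lambda$ is a value of $u'$ in the interior of $X$, then $\lambda u(c)-c$ is strictly concave and has an interior maximum. By Assumption \ref{ass} its superlevel sets are compact. For such $\lambda$, therefore,
\begin{equation}\label{eq:compact}
t\mapsto\lambda v(t)-\E t\quad\text{has compact superlevel sets in the set of schedules.}
\end{equation}

\begin{lemma}\label{lem:test}
Let $(\varphi,\hat w)$ be $(C,w_A)$ or $(\psi,w_F)$, and let $0<\gamma<\varphi''(\hat w)$. There is a $C^2$ test function $f$ with $f''>0$,
\[
f(\hat w)=0,\qquad f'(\hat w)=\varphi'(\hat w),\qquad f''(\hat w)=\gamma,
\]
such that $f<\varphi$ on the rest of the domain of $\varphi$, and $D$ has compact superlevel sets.
\end{lemma}

\begin{proof}
Let $\lambda=\varphi'(\hat w)$. Then $1/\lambda$ is $\mu$ or $u'(\bar e)$, so it lies in the open interval of interior values of $u'$. Choose $\delta>0$ so small that $\varphi''>\gamma$ on $[\hat w-\delta,\hat w+\delta]$ and \eqref{eq:compact} holds for $\lambda_\pm=\lambda\pm\gamma\delta>0$. Define $f$ by the stated initial values and $f''(y)=\gamma\exp(-|y-\hat w|/\delta)$. For $y\ne\hat w$,
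\[
|f'(y)-\lambda|\le\gamma\min\{|y-\hat w|,\delta\}<|\varphi'(y)-\lambda|,
\]
where the second inequality holds wherever $\varphi'$ is defined. Integration gives $f<\varphi$. Finally, $f(y)\le\max_\pm\lambda_\pm(y-\hat w)$. So each superlevel set of $D$ is a closed subset of the union of two compact sets.
\end{proof}

For the constructions, fix a nonincreasing vector $t$. Let $t[w]$ be the schedule obtained by adding a constant to $t$ so that $v(t[w])=w$, and put $\Psi_t(w)=\E t[w]$. Thus $\Psi_0=C$ and $\Psi_{t^F}=\psi$. Suppose that $t[w]$ and $C(w)$ exist, with interior consumption, on the \emph{band} $|w-w_0|\le2\eta$. Then $\Psi_t$ is $C^2$ and convex there. Let $\bar m$, $\bar s$ and $\bar I$ be the maxima over the band of $\Psi_t''(w)$, $s(t[w])$ and $|C(w)-\Psi_t(w)|$.

\begin{lemma}\label{lem:build}
{\normalfont(a)} If $\kappa\bar s\le\eta\sqrt p$ and
\begin{equation}\label{eq:build}
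\Psi_t(w_0)+\frac K2\,\bar m\bar s^2+\frac{6\bar IK^2\bar s^4}{\alpha p^2\eta^4}\le0,
\end{equation}
then $w_0$ is attained by an admissible mechanism whose promise is a bounded martingale.

{\normalfont(b)} Let $K'=(1-\alpha r^2)/(\alpha r^2)$. If $\bar s\le\eta\beta(1-r)\sqrt p$ and $\Psi_t(w_0)+\frac{K'}2\bar m\bar s^2\le0$, then $w_0$ is attained by an incentive-compatible, sustainable mechanism with bounded promises and $\E w_n=w_0$ for all $n$.
\end{lemma}

\begin{proof}
In each part we define a bounded process with $w_n=(1-\beta)v_n+\beta\E_nw_{n+1}$. Iterating this identity shows that $w_n$ is the true promised utility, and Lemma \ref{lem:IC} gives incentive compatibility. For sustainability we find a nondecreasing sequence $B_n\ge\E\tau_n$ with $\av{B}\le0$. Then $\av{\tau}_N\le\av{B}_N\le\av{B}\le0$. Write $x_n=w_n-w_0$.

(a) While $|x_n|\le\eta$, offer $t[w_n]$ and set $w'=w_n+\kappa z(t[w_n])$. Once $|x_n|>\eta$, pay the constant $C(w_n)$ forever. Then $x_n$ is a martingale with increments bounded by $b=\kappa\bar s/\sqrt p\le\eta$. The promise stays in the band, and $\E x_n^2\le n\kappa^2\bar s^2$.

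For convex $\phi$ we have $\E_n\phi(x_{n+1})\le\frac12[\phi(x_n+b)+\phi(x_n-b)]$, and the right side is again convex in $x_n$. By iteration, $\E x_n^4$ is at most the fourth moment of a simple random walk with step $b$, which is at most $3n^2b^4$. Taylor's theorem and Markov's inequality give
\[
\E\tau_n\le\E\Psi_t(w_n)+\bar I\Pr(|x_n|>\eta)
\le\Psi_t(w_0)+\tfrac12\bar m\,n\kappa^2\bar s^2+3\bar In^2b^4/\eta^4=:B_n .
\]
Since $\kappa^2\av{n}=K$ and $\kappa^4\av{n^2}=K^2(1+\alpha)/\alpha$, condition \eqref{eq:build} implies $\av{B}\le0$.

(b) Offer $t[v_n]$, where
\[
v_n=w_0+\frac{1-\beta r}{1-\beta}\,x_n,
\]
and set $x_{n+1}=rx_n+\kappa z_i(t[v_n])$ after report $i$. The recursion for $w_n$ holds, and $\E x_n=0$. By induction, $|x_n|\le\kappa\bar s/((1-r)\sqrt p)$ and hence $|v_n-w_0|\le\eta$. Also $\E x_n^2\le\kappa^2\bar s^2\sum_{j<n}r^{2j}$. We may therefore take
\[
B_n=\Psi_t(w_0)+\frac{\bar m\bar s^2}2\,\frac{(1-\beta r)^2}{\beta^2}\sum_{j<n}r^{2j}.
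\]
The long-run average of the last sum is $\alpha/(1-\alpha r^2)$, so $\av{B}=\Psi_t(w_0)+\frac{K'}2\bar m\bar s^2\le0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout, $\rho>0$ is a small tolerance, and sets of schedules are taken within $\T$. We use $\alpha\ge\beta_0$, $\kappa\le1/\beta_0$ and $h\ge h_0:=p\eta^2\beta_0^2$. All lower bounds on $W$ come from Lemma \ref{lem:build}(a), which proves the last sentence of the theorem.

\medskip\noindent\emph{Part (ii), upper bound.} We have $C'(w_A)=1/\mu$ and $C''(w_A)=\nu/\mu^3$. The function $I(t)=C(v(t))-\E t$ is $C^1$ near the origin of $\R^M$ and vanishes on constant vectors. Its derivative at $0$ is $t\mapsto\Cov(u'(e),t)/\mu$. On $\T$ we have $\|t-\E t\|=O(\sigma(t))$. The mean value theorem between the constant vector $\E t$ and $t$ therefore gives, as $t\to0$ in $\T$,
\[
I(t)=\Cov(u'(e),t)/\mu+o(\sigma(t))\le(a/\mu+o(1))\,s(t).
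\]
The inequality uses \eqref{eq:a} and $s(t)=(1+o(1))\sigma(t)$, which follows from \eqref{eq:var}.

Take $f$ from Lemma \ref{lem:test} for $(C,w_A)$. Choose $\eta$, and then an open neighborhood $\mathcal N$ of $0$, so that on $\mathcal N$
\[
m(v(t))\ge\gamma-\rho,\qquad s(t)^2\le h_0,\qquad D(t)\le I(t)\le(a/\mu+\rho)s(t).
\]
Maximizing a quadratic in $s$ gives, on $\mathcal N$,
\begin{equation}\label{eq:nearA}
\Phi\le\frac{(a/\mu+\rho)^2}{2K(\gamma-\rho)}.
\end{equation}
The compact set $\{D\ge0\}\setminus\mathcal N$ contains no constant schedule, because $f<C$ away from $w_A$. On this set $s$ and $m(v)$ are bounded away from zero, so $\Phi<0$ there for large $K$. Where $D<0$ we also have $\Phi<0$. Hence \eqref{eq:nearA} holds on all of $\T$ for large $K$. By convexity and Lemma \ref{lem:disp}, $(W-w_A)/\mu\le f(W)\le\sup\Phi$. Letting $\rho\downarrow0$ and $\gamma\uparrow\nu/\mu^3$ gives $\limsup K(W-w_A)\le a^2\mu^2/(2\nu)$.

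\medskip\noindent\emph{Part (ii), lower bound.} Let $t^\circ$ attain \eqref{eq:a}. Fix $0<\ell<a/2$ and put
\[
\theta=\frac{a\mu^2}{\nu K},\qquad t=\theta t^\circ,\qquad w_0=w_A+\ell\theta .
\]
The implicit function theorem gives
\begin{equation}\label{eq:first}
\Psi_t(w_0)=(\ell-a)\theta/\mu+o(\theta).
\end{equation}
For small fixed $\eta$ and large $K$, we have $\bar m\bar s^2\le(1+\rho)\theta^2\nu/\mu^3$ and $\bar s=O(\theta)$, and $\bar I$ is bounded. The last term in \eqref{eq:build} is then $O(\theta^2)$. So the left side of \eqref{eq:build} is at most
\[
\bigl[\ell-a+(1+\rho)a/2\bigr]\theta/\mu+o(\theta),
\]
which is negative for small $\rho$ and large $K$. The condition $\kappa\bar s\le\eta\sqrt p$ also holds for large $K$. Thus $\liminf K(W-w_A)\ge\ell a\mu^2/\nu$. Let $\ell\uparrow a/2$.

\medskip\noindent\emph{Part (iii), upper bound on $W$.} We have $\psi'(w_F)=1/u'(\bar e)$ and $\psi''(w_F)=A/u'(\bar e)^2$. Take $f$ from Lemma \ref{lem:test} for $(\psi,w_F)$. Then $D\le0$, with equality only at $t^F$. Choose $\eta$ and an open neighborhood of $t^F$ on which $m(v(t))\ge\gamma-\rho$ and $s(t)^2\ge s(t^F)^2-\rho>0$. By compactness, $D\le-\delta$ outside this neighborhood for some $\delta>0$. Hence, for every $K$,
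\begin{equation}\label{eq:nearF}
\frac{w_F-W}{u'(\bar e)}\ge-f(W)\ge\min\Bigl\{\delta,\ \frac K2(\gamma-\rho)\min\{s(t^F)^2-\rho,\,h\}\Bigr\}.
\end{equation}
As $K\to0$, we have $\kappa\le K\to0$ and so $h\to\infty$. Letting $\rho\downarrow0$ and $\gamma\uparrow\psi''(w_F)$ gives $\liminf(w_F-W)/K\ge A\,s(t^F)^2/(2u'(\bar e))$.

\medskip\noindent\emph{Part (iii), lower bound on $W$.} Take $t=t^F$ and $w_0=w_F-\ell K$, where $\ell>A\,s(t^F)^2/(2u'(\bar e))$. For small fixed $\eta$, the left side of \eqref{eq:build} is at most
\[
K\bigl[-\ell/u'(\bar e)+\tfrac12(1+\rho)\psi''(w_F)s(t^F)^2\bigr]+o(K).
\]
For small $\rho$ and $K$ this is negative, and $\kappa\bar s\le\eta\sqrt p$. So $\limsup(w_F-W)/K\le\ell$.

\medskip\noindent\emph{Part (i).} We must bound $(1-G)/(KG)$ away from $0$ and $\infty$. Parts (ii) and (iii) do this for $K$ outside some interval $[K_0,K_1]\subset(0,\infty)$. For $K\ge K_0$, inequality \eqref{eq:nearF} and $h\ge h_0$ bound $G$ away from $1$. The estimates in the lower bound of part (ii) remain valid with $\alpha$ and $\kappa$ replaced by $\beta_0$ and $1/\beta_0$ in Lemma \ref{lem:build}(a). After this replacement, a triple $(t,w_0,\eta)$ that works for one large value of $K$ works for all smaller values. This bounds $G$ away from $0$ for $K\le K_1$. \qed

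\section{Proofs of Theorem \ref{thm:small} and Proposition \ref{prop:revert}}\label{app:small}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Taylor's theorem gives $w_F-w_A=\frac12u'(\bar e)A\varepsilon^2+o(\varepsilon^2)$.

\emph{Upper bounds.} Fix $\rho\in(0,1)$. Take $f$ from Lemma \ref{lem:test} for $(\psi,w_F)$, with $\gamma$ close to $\psi''(w_F)$, and take $\eta$ small. As a function of the consumption vector $c=e+t$, $D$ equals $f(\E u(c))-\E c+\bar e$. This function does not depend on $\varepsilon$, has compact superlevel sets, and is negative except at $c\equiv\bar e$.

Recall that $\psi''(w_F)u'(\bar e)^2=A$. By Taylor's theorem and \eqref{eq:var}, there is a fixed neighborhood of $c\equiv\bar e$ in which, for all small $\varepsilon$ and $t\in\T$,
\begin{gather*}
D\le\psi(\E u(c))-\E\psi(u(c))\le-(1-\rho)\tfrac A2\Var c,\\
m(v(t))\,s(t)^2\ge(1-\rho)A\Var t,\qquad s(t)^2\le h .
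\end{gather*}
There we have $\Phi\le-(1-\rho)\frac A2(\Var c+K\Var t)$. Outside the neighborhood, $\Phi\le-\delta$ for a fixed $\delta>0$.

Since $\sd c+\sd t\ge\sd e=\varepsilon$, the Cauchy--Schwarz inequality gives $\Var c+K\Var t\ge\varepsilon^2K/(1+K)$. For small $\varepsilon$, Lemma \ref{lem:disp} therefore yields
\[
\frac{w_F-w_0}{u'(\bar e)}\ge-f(w_0)\ge(1-\rho)\frac A2\,\frac K{1+K}\,\varepsilon^2
\]
for every admissible mechanism. Thus $\limsup G\le1/(1+K)$. Under full within-period insurance, every schedule used has $\Var c=0$ and $\Var t=\varepsilon^2$. The same argument then applies with $K$ in place of $K/(1+K)$.

\emph{Lower bound.} Let $\theta=1/(1+K)$, $t=-\theta\varepsilon\xi$ and $w_0=w_F-\frac12u'(\bar e)A\ell\varepsilon^2$, where $\ell>K/(1+K)$. For small fixed $\eta$ and small $\varepsilon$,
\[
\Psi_t(w_0)=\tfrac A2\bigl[(1-\theta)^2-\ell\bigr]\varepsilon^2+o(\varepsilon^2),\qquad
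\bar m\bar s^2\le(1+\rho)A\theta^2\varepsilon^2 .
\]
Also $\bar s=O(\varepsilon)$, and the last term in \eqref{eq:build} is $O(\varepsilon^4)$. Because $(1-\theta)^2+K\theta^2=K/(1+K)<\ell$, Lemma \ref{lem:build}(a) applies for small $\rho$ and $\varepsilon$. So $\liminf G\ge1-\ell$. Let $\ell\downarrow K/(1+K)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:revert}]
For $\alpha\ge1/2$ we have $K'\le2/r^2$ and $\beta\ge r/2$. Take $t=\theta t^\circ$ and $w_0=w_A+a\theta/4$. By \eqref{eq:first} and $\bar s=O(\theta)$, one small $\theta>0$ satisfies the conditions of Lemma \ref{lem:build}(b) for all these $\alpha$.

For small risks, repeat the preceding lower bound with $K'$ and Lemma \ref{lem:build}(b). This gives the share $1/(1+K')=\alpha r^2$. Finally, $K-K'=(1-r)^2/(r^2(1-\alpha))>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:critical}}\label{app:critical}

Put $\Pi=\bar e-e^1$. Since $w\ge u(e^1+C(w))$, we have $\psi<C\le\psi+\Pi$. Because $u$ is unbounded below, $t[w]$ exists and is continuous in $w$ on all of $u(X)$. Define
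\[
\Lambda(t)=\E t-\frac{v(t)-w_F}{u'(\bar e)}\ge0,\qquad \T_L=\{t\in\T:\Lambda(t)\le L\}.
\]
Each $\T_L$ is compact by \eqref{eq:compact}.

\medskip\noindent\emph{Step 1: properties of $H$.} The constant schedule $C(w)$ is a candidate in the definition of $H$, so only schedules with $\E t\le C(w)$ matter. For $w$ in a compact set, these lie in a single $\T_L$. Hence the minimum is attained and $H$ is lower semicontinuous. Continuity of $w\mapsto t[w]$ gives upper semicontinuity. Jensen's inequality gives $H(w,0)=\psi(w)$.

At the schedule $(-\theta e)[w]$, the cost has derivative $\Cov(u'(e+C(w)),e)/\E u'(e+C(w))<0$ at $\theta=0$, while $s^2=O(\theta^2)$. So $H(w,q)<C(w)$. It follows that minimizers have $s>0$, and hence that $H$ is strictly increasing in $q$. Minimizers also satisfy $qs^2/2\le\Pi$. As $q\to\infty$ they therefore converge to the constant schedule, and $H(w,q)\to C(w)$.

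Consequently, $H(w,kQ)=y$ defines a continuous function $Q(w,y)\ge0$ on $\{\psi(w)\le y<C(w)\}$, increasing in $y$. For convex $J$, equation \eqref{eq:ode} is equivalent to $J''=Q(w,J)$.

\medskip\noindent\emph{Step 2: existence.} We use the classical theorem on lower and upper solutions (see De Coster and Habets, 2006). Let $y_-\le y_+$ be $C^2$ on a compact interval, and let $Q$ be continuous on the closed region between their graphs. If $y_-''\ge Q(\cdot,y_-)$ and $y_+''\le Q(\cdot,y_+)$, then $y''=Q(\cdot,y)$ has a $C^2$ solution with $y_-\le y\le y_+$.

On any compact interval in $u(X)$, take $y_-=\psi$ and $y_+=C-\delta$, where $\delta>0$ is the minimum of $C-H(\cdot,kC'')$. The hypotheses hold because $Q(\cdot,\psi)=0$ and $y_+\ge H(\cdot,kC'')\ge\psi$. Exhaust $u(X)$ by such intervals. The resulting solutions $J_j$ are convex and lie between $\psi$ and $C$, so a subsequence converges locally uniformly to a convex function $J$.

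We check that $J<C$. Fix $[w-\eta,w+\eta]\subset u(X)$, and let $y$ maximize $J_j(y)-C(y)-(y-w)^2$ on this interval. If $y$ is an endpoint, the maximum is at most $-\eta^2$. Otherwise $J_j''(y)\le C''(y)+2$, and the maximum is at most $H(y,kC''(y)+2k)-C(y)$. By continuity, both bounds are below a negative constant independent of $j$. So $J(w)<C(w)$. It follows that $J_j''=Q(\cdot,J_j)\to Q(\cdot,J)$ locally uniformly, and $J$ is a $C^2$ solution.

Now let $J$ be any convex $C^2$ solution. Then $\psi\le J<C$. A convex function that is bounded above near $-\infty$ is nondecreasing, so $J$ is nondecreasing. Also $J(w_A)<0\le J(w_F)$. By convexity, $J$ has exactly one zero $\Gamma$, and it is negative to the left of $\Gamma$ and positive to the right.

Take any sequence of parameters with $\alpha\to1$ and $K\to k$. Then $\kappa\to0$, and $h\to\infty$ for each fixed $\eta$. We show that $W\to\Gamma$. Since such sequences exist, this also shows that $\Gamma$ does not depend on the solution.

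\medskip\noindent\emph{Step 3: $\limsup W\le\Gamma$.} Consider an admissible mechanism with $w_0\ge w_A$. Lemma \ref{lem:disp} gives $w_0\le w_F$ and $\av{\Lambda}\le b:=(w_F-w_A)/u'(\bar e)$. So schedules outside $\T_L$ have long-run population weight at most $b/L$.

Let $f$ equal $J$ on a compact interval whose interior contains $v(\T_L)\cup[w_A,w_F]$, and extend it by its tangent lines. This is a test function with $f\le J\le\psi+\Pi$. Hence $\Phi\le\Pi$ on $\T$. Fix $\rho>0$. By compactness of $\T_L$, for small $\eta$ and far enough along the sequence,
\[
\Phi(t)\le J(v(t))-\E t-\tfrac k2J''(v(t))\,s(t)^2+\rho\le\rho\qquad\text{for all }t\in\T_L .
\]
The last inequality is \eqref{eq:ode}. Then \eqref{eq:master} gives $J(w_0)\le\rho+\Pi b/L$. As $L$ and $\rho$ are arbitrary, $\limsup J(W)\le0$.

\medskip\noindent\emph{Step 4: $\liminf W\ge\Gamma$.} Fix $w_0<\Gamma$, $\rho>0$, and $L>\Pi$ with $w_0\in v(\T_L)$. While the promise $w$ lies in $v(\T_L)$, offer a minimizer $t$ for $H(w,kJ''(w))$ and set $w'=w+\kappa z(t)$. After it leaves this set, pay $C(w)$ forever. Let $\chi_n$ indicate that $w_n\notin v(\T_L)$.

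The minimizers lie in a fixed compact set. For small $\kappa$, the process $w_n$ is therefore a martingale in a fixed compact subset of $u(X)$, with $v_n=w_n$. So it is the true promised utility, and the mechanism is incentive compatible by Lemma \ref{lem:IC}. Before exit, Taylor's theorem and \eqref{eq:ode} give, uniformly in $w$,
\[
\frac\alpha{1-\alpha}\bigl[\E J(w')-J(w)\bigr]=\tfrac k2J''(w)s(t)^2+o(1)=J(w)-\E t+o(1),
\]
and also $\E t\le J(w)$. After exit, the cost is $C(w)\le J(w)+\Pi$. Far enough along the sequence, every history thus satisfies
\begin{align*}
(1-\alpha)\E_n\tau_n+\alpha\E_nJ(w_{n+1})&\le J(w_n)+(1-\alpha)(\rho+\Pi\chi_n),\\
\E_n\tau_n&\le J(w_n)+\Pi\chi_n .
\end{align*}
Take expectations, sum the first inequality with weights $\alpha^n$ over $n<N$, and add $\alpha^N$ times the second at $n=N$. This gives
\[
\av{\tau}_N\le J(w_0)+\rho+\Pi\av{\chi}_N .
\]
When $\chi_n=1$, the schedule lies outside $\T_L$. Hence $L\av{\chi}_N\le\av{\Lambda}_N=\av{\tau}_N+(w_F-w_0)/u'(\bar e)$. Combining the two bounds,
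\[
\Bigl(1-\frac\Pi L\Bigr)\av{\tau}_N\le J(w_0)+\rho+\frac{\Pi\,(w_F-w_0)}{L\,u'(\bar e)}\qquad\text{for all }N .
\]
Since $J(w_0)<0$, the right side is negative for large $L$ and small $\rho$. The mechanism is then sustainable, so $\liminf W\ge w_0$. Let $w_0\uparrow\Gamma$. \qed

\end{appendices}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Atkeson, A. and R. E. Lucas (1992). On efficient distribution with private information. \emph{Review of Economic Studies} 59, 427--453.

Atkeson, A. and R. E. Lucas (1995). Efficiency and equality in a simple model of efficient unemployment insurance. \emph{Journal of Economic Theory} 66, 64--88.

Balseiro, S. R., H. Gurkan and P. Sun (2019). Multiagent mechanism design without money. \emph{Operations Research} 67, 1417--1436.

De Coster, C. and P. Habets (2006). \emph{Two-Point Boundary Value Problems: Lower and Upper Solutions}. Elsevier.

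Farhi, E. and I. Werning (2007). Inequality and social discounting. \emph{Journal of Political Economy} 115, 365--402.

Green, E. J. (1987). Lending and the smoothing of uninsurable income. In E. C. Prescott and N. Wallace (eds.), \emph{Contractual Arrangements for Intertemporal Trade}. University of Minnesota Press.

Loch-Temzelides, T. (2026). Optimal insurance with persistent private information: Welfare and finite-horizon approximation. arXiv:2612.31801.

Marcet, A. and R. Marimon (1992). Communication, commitment, and growth. \emph{Journal of Economic Theory} 58, 219--249.

Ogaku, M. (2026). Insuring uninsurable income. arXiv:2204.00347, version of 17 March 2026 (first posted April 2022).

Phelan, C. (2006). Opportunity and social mobility. \emph{Review of Economic Studies} 73, 487--504.

Sannikov, Y. (2008). A continuous-time version of the principal--agent problem. \emph{Review of Economic Studies} 75, 957--984.

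Thomas, J. and T. Worrall (1990). Income fluctuation and asymmetric information: An example of a repeated principal--agent problem. \emph{Journal of Economic Theory} 51, 367--390.

Townsend, R. M. (1982). Optimal multiperiod contracts and the gain from enduring relationships under private information. \emph{Journal of Political Economy} 90, 1166--1186.

\endgroup
\end{document}
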